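# Sharp Asymptotic Minimax Risk for Counting Rate Estimation from a Localization Guarantee Alone

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The error analysis of Trigano, Sepulcre and Ritov for counting rate estimation rests on a localization guarantee: each selected sampling point lies within $m$ samples of a photon arrival, and conversely. We determine how accurately a Poisson intensity can be estimated from the selected set, in the worst case allowed by this guarantee. Let the intensity be bounded by $\Lambda$ and Hölder of order $s\le1$ on the scale of the recording time $T$, and let $\Delta t$ be the sampling period. Put $\mu=\Lambda m\Delta t$ and $L=\log(\Lambda T\mu^{2+1/s})$. If $L\to\infty$ and $\mu=o(L)$, the normalized minimax $L^2$ risk is $(2+o(1))\mu/L$. An estimator that counts long empty windows attains it. The original plug-in estimator, with a nonnegative kernel, has worst-case risk at least $(2-o(1))\mu/(1+2\mu)$. The lower bound comes from a sharp coupling of Poisson processes in Hausdorff distance. For constant intensities on a torus of dimension at least two, and a range of tolerances, the same coupling reveals a transition between two rates. The lower bounds do not apply to estimators that also use the raw signal.

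***Index Terms*—** Poisson process, activity estimation, pileup, minimax lower bound, Hausdorff distance, coupling.

## I. INTRODUCTION

The events of a point process are often recorded indirectly, through the pulses they trigger in a sensor. In gamma spectrometry, the events are photon arrivals and their intensity is the counting rate of the source. At high rates the pulses overlap. A reconstruction algorithm may then tell roughly where photons arrived without telling how many there were.

Trigano, Sepulcre and Ritov [1], extending [2], estimate a time-varying rate in two stages. A thresholded nonnegative LASSO first selects a set of sampling points. A largest well-separated subset of it is then passed to a kernel estimator. The two stages are linked by [1, Prop. 3], whose conclusion is that the selected set and the rounded arrivals are within $m$ samples of each other in Hausdorff distance. Pulses may thus be shifted, merged or reported several times. The error bound in [1, Cor. 1] contains a term for the arrivals lost in this way, and the authors leave optimal error bounds as an open question.

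Other work on imperfectly observed Poisson processes assumes more about the errors. The idle periods used in [3] are exactly exponential, and the dead time treatment of [4] relies on a model of the instrument. In [5], [6] the points undergo independent random displacements and their number is preserved. The robust procedures of [7], [8] are designed for the addition or removal of a small share of the points. A Hausdorff guarantee allows every point to be altered, in a way that depends on the whole configuration. To our knowledge, the minimax rate under such a guarantee was not known.

We find this rate and its constant. With the instrument fixed, and an intensity bounded by $\Lambda$ and Hölder on the scale of $T$, the best worst-case relative error obtainable from the selected set is asymptotic to

$$\frac{2\Lambda m\Delta t}{\log(\Lambda T)},\qquad T\to\infty .$$

The worst-case error of the second stage of [1] does not tend to zero. It can therefore be improved by a logarithmic factor, and no further without additional information from the first stage.

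The main step is to couple Poisson processes of different intensities so that they are close as sets. The nearest earlier result that we know is due to Lazar and Pemantle [9]. They show that a homogeneous Poisson process on the line stays Poisson, with decreasing intensity, when its points move with velocity equal to the difference of the adjacent gaps and merge on collision. Their subject is invariance, but bounding that velocity by the longest gap suggests our constant, and this guided the present work. Our construction is different. It handles nonconstant intensities, small tolerances for which the longest gap gives the wrong answer, and higher dimensions. It borrows two classical ideas: matching through an expansion property [10], and coarse graining followed by isoperimetry, as used for Poisson obstacles [11].

Section II describes the model. Section III gives the coupling, the estimator and the minimax theorem. Section IV treats the estimator of [1] and spatial data. The longer proofs are in the Appendix.

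## II. OVERVIEW OF THE PROBLEM

### A. Model Description

The arrival times form a Poisson process $X$ of intensity $\lambda$ on $[0,T]$, where $T=N\Delta t$. As in [1], the rounded arrivals are

$$P_0=\{\lfloor x/\Delta t+1/2\rfloor:\ x\in X\}.$$

We write $d_H(A,B)\le m$ when each point of either set lies within distance $m$ of a point of the other. The observation is a set $J\subset\{0,\dots,N\}$ such that

$$d_H(J,P_0)\le m, \tag{1}$$

where the integer $m\ge1$ is known. A *selection rule* $S$ is any randomized map from $X$ to $J$ that satisfies (1). Its randomness may represent energies, pulse shapes and noise. It is not allowed to depend on $\lambda$. We take (1) as an assumption and do not use the sufficient conditions given for it in [1].

Fix $s\in(0,1]$ and $C_0>0$. Let $\Sigma$ be the class of functions $\lambda:[0,T]\to[0,\Lambda]$ with

$$|\lambda(t)-\lambda(t')|\le C_0\Lambda\,(|t-t'|/T)^s .$$

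The risk of an estimator $\hat\lambda$ computed from $J$ is

$$\mathcal R(\hat\lambda;\lambda,S)=\frac{\mathbb E\|\hat\lambda-\lambda\|_{L^2[0,T]}}{\Lambda\sqrt T}.$$

We study two minimax values:

$$\mathcal R^*=\inf_{\hat\lambda}\sup_S\sup_{\lambda\in\Sigma}\mathcal R,\qquad \mathcal R_*=\sup_S\inf_{\hat\lambda}\sup_{\lambda\in\Sigma}\mathcal R .$$

In the second one the estimator knows the selection rule, so $\mathcal R_*\le\mathcal R^*$.

### B. Additional Notations and Assumptions

| Symbol | Definition | Meaning |
|---|---|---|
| $n$ | $\Lambda T$ | Largest expected number of arrivals |
| $r$ | $m\Delta t$ | Localization tolerance |
| $\mu$ | $\Lambda r$ | Tolerance in units of the mean spacing $1/\Lambda$ |
| $L$ | $\log(n\mu^{2+1/s})$ | Length of the longest useful gaps, in the same units |

Limits are taken along sequences of problems in which $T,\Lambda,\Delta t$ and $m$ may all vary. We write $|A|$ for Lebesgue measure, $\#A$ for cardinality, and $v_d$ for the volume of the unit ball of $\mathbb R^d$, so that $v_1=2$. A torus is always a flat cubic torus with the Euclidean metric.

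## III. MINIMAX ESTIMATION OF THE ACTIVITY

### A. Results on the Coupling of the Arrival Times

If two configurations are within Hausdorff distance $2r$, some set is within distance $r$ of both, and reporting that set hides the difference between them. A lower bound therefore follows if the intensity can be changed while the configuration moves very little.

**Proposition 1.** *Fix $d\ge1$ and $\theta\in(0,1/2)$. There is $c=c(d,\theta)>0$ with the following property. Consider a sequence of domains $D$ of volume $V$, which are intervals if $d=1$ and $d$-dimensional tori otherwise. Let $\varepsilon$ and $H$ be positive, with*

$$\varepsilon\to0,\qquad H\to\infty,\qquad V/H\to\infty,\qquad \varepsilon^2V\le e^H .$$

*Put*

$$R=(H/v_d)^{1/d},\qquad \rho=(1+\theta)\,\varepsilon R/d, \tag{2}$$

*and assume that $\varepsilon\le c\rho^d$ eventually, which is automatic if $d=1$. Then, for any measurable functions $g:D\to[1-\varepsilon,1]$, Poisson processes $X$ and $X'$ of intensities $1$ and $g$ can be coupled so that*

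$$\mathbb P\big(d_H(X,X')\le\rho\big)\to1 .$$

*Proof:* See Appendices A and B.

The value of $\rho$ has a simple meaning. Lowering the intensity by a fraction $\varepsilon$ enlarges the radius of an empty ball of given probability by a fraction close to $\varepsilon/d$. Balls of radius above $R$ are empty too rarely to reveal the change. The proposition says that the displacement $\varepsilon R/d$ needed at radius $R$ is enough for the whole configuration.

### B. An Estimator Based on Empty Windows

Under (1), the functions $\operatorname{dist}(\cdot,J)$ and $\operatorname{dist}(\cdot,P_0)$ differ by at most $m$. This error matters least far from the arrivals. We therefore use the classical empty space function [12], at a radius that grows with $T$.

Choose integers $k\ge m$ and $q$ with $2(k+m+1)\le q\le N/2$. Put $w=(2k+1)\Delta t$ and $h=q\Delta t$. Among the sets of $q$ consecutive integers in $[k+m+1,\,N-k-m-1]$, let $I(t)$ be the first whose midpoint is nearest to $t/\Delta t$. Define

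$$Z(t)=\frac1q\,\#\{i\in I(t):\operatorname{dist}(i,J)>k\},\qquad \hat\lambda_{\rm gap}(t)=\min\Big\{\Lambda,\ \frac{-\log Z(t)}{w}\Big\}, \tag{3}$$

with $-\log0=\infty$.

**Proposition 2.** *Let $\lambda\in\Sigma$ and $\Lambda w\ge1$. If $J$ is any random set that satisfies (1) with probability at least $1-\beta$, then*

$$\frac{\mathbb E\|\hat\lambda_{\rm gap}-\lambda\|_2}{\Lambda\sqrt T}\le\frac{2r}{w}+2C_0\Big(\frac{2h}{T}\Big)^s+6\sqrt{\frac wh}\;e^{\Lambda(w+2r)/2}+\beta . \tag{4}$$

*Proof:* See Appendix C.

The first three terms account for localization, smoothing and sampling fluctuations. The last one lets (4) apply to a first stage that meets (1) only with high probability, as in [1].

### C. The Minimax Risk

**Theorem 1.** *If $L\to\infty$ and $\mu/L\to0$, then*

$$\mathcal R_*\sim\mathcal R^*\sim\frac{2\mu}{\log(n\mu^{2+1/s})}. \tag{5}$$

*The estimator (3) attains this value, with $k$ and $q$ chosen from $s,\Lambda,T,\Delta t$ and $m$.*

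*Proof:* See Appendix D.

The argument of the logarithm can be read as follows, up to logarithmic factors. To keep the smoothing bias below $\mu$, one can pool about $n\mu^{1/s}$ gaps. To keep the fluctuations below $\mu$, about $\mu^{-2}$ of them must be longer than $w$. Hence $e^{\Lambda w}$ can be as large as $n\mu^{2+1/s}$, and the localization error $2r/w$ becomes (5).

**Corollary 1.** *Let $n\to\infty$.*

1. *$\mathcal R^*\to0$ if and only if $\mu=o(\log n)$.*
2. *$\mathcal R^*=O(n^{-s/(2s+1)})$, the usual rate for exactly observed arrivals, if and only if $\mu=O(n^{-s/(2s+1)})$.*

*Proof:* Choose the time unit so that $\Lambda=1$. Put $x=\mu n^{s/(2s+1)}$, so that $L=(2+1/s)\log x$. By passing to subsequences, we may assume that $x$ is bounded or tends to infinity.

If $x$ is bounded, then $\Delta t\le\mu\to0$. Taking $w\in[1,2]$ and $h\sim n^{2s/(2s+1)}$ in (4) gives $\mathcal R^*=O(n^{-s/(2s+1)})$.

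If $x\to\infty$ and $\mu=o(\log n)$, then $\mu/L\to0$, because $L\ge\log n$ whenever $\mu\ge1$. Theorem 1 gives $\mathcal R^*\to0$ and $n^{s/(2s+1)}\mathcal R^*\sim2x/L\to\infty$.

Finally, suppose that $\mathcal R^*\to0$ along a subsequence on which $\mu/\log n$ is bounded away from zero. The lower bound in Appendix D remains valid when $\mu$ is replaced by a smaller number satisfying the hypotheses of Theorem 1. Apply it to $\max\{1,\sqrt{\mathcal R^*}\log n\}$. This gives $\mathcal R^*\ge(2-o(1))\max\{1/\log n,\sqrt{\mathcal R^*}\}$, a contradiction. ∎

## IV. APPLICATIONS

### A. Comparison with the Plug-in Estimator

The estimator $\hat\lambda_{\rm NIL}$ of [1, (23)–(24)] extracts from $J$ a largest subset with spacings greater than $2m$. It then places a kernel of unit integral at each of the $\hat M$ retained points.

**Proposition 3.** *Let $\lambda\equiv\Lambda$ and $J=P_0$. For any nonnegative kernel and any bandwidth, the risk of $\hat\lambda_{\rm NIL}$ is at least $(2-3/n)\,\mu/(1+2\mu)$.*

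*Proof:* Take $\Lambda=1$. Scanning greedily from the left produces a largest separated subset. Call an index available if none of the preceding $2m$ indices was retained. Given the past, an available index is retained with probability at most $\Delta t$. There are at most $N+1-2m(\hat M-1)$ available indices. Taking expectations gives

$$(1+2\mu)\,\mathbb E\hat M\le n+\Delta t+2\mu\le n+3\mu .$$

Since $\int_0^T\hat\lambda_{\rm NIL}\le\hat M$, the Cauchy–Schwarz inequality shows that the risk is at least $1-\mathbb E\hat M/n$. ∎

Throughout the range of Theorem 1, the worst-case risk of $\hat\lambda_{\rm NIL}$ thus exceeds the optimum by a factor of at least $(1-o(1))L/(1+2\mu)$, which tends to infinity.

### B. Spatial Data

The same question arises when sources are localized in an image. Let $X$ be a Poisson process of constant intensity $\lambda\in[0,1]$ on a $d$-dimensional torus of volume $n$. A selection rule now returns a finite set $J$ with $d_H(J,X)\le\mu$. Define $\mathcal R^*$ and $\mathcal R_*$ as before, for the risk $\mathbb E|\hat\lambda-\lambda|$.

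**Theorem 2.** *Fix $d\ge2$. Suppose that $n\to\infty$, $\mu n^{1/d^2}\to\infty$ and $\mu=o((\log n)^{1/d})$. Then*

$$\mathcal R_*\asymp\mathcal R^*\asymp\min\Big\{\mu^d,\ \frac{\mu}{(\log n)^{1/d}}\Big\}.$$

*If in addition $\mu^{d-1}(\log n)^{1/d}\to\infty$, then both risks are asymptotic to $d\mu\,(v_d/\log n)^{1/d}$.*

*Proof:* See Appendix E.

The rate $\mu^d$ is attained by counting a separated subset of $J$, which is the idea of [1]. Within the range of Theorem 2, that idea is therefore rate optimal when $\mu=O((\log n)^{-1/(d(d-1))})$. On the line it is never rate optimal within the range of Theorem 1.

### C. Discussion

The lower bounds concern what follows from (1) alone. We do not claim that the nonnegative LASSO behaves like the least favorable rule, or that the raw signal contains no further information. Theorem 1 does show that a faster rate can only be proved from an additional property of the first stage, such as accuracy of the fitted amplitudes.

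For a fixed instrument, (5) is asymptotically independent of $s$ and $C_0$. Doubling $m$ then has the same effect as replacing $n$ by $\sqrt n$. These statements are asymptotic, and (4) is the bound to use for a recording of given length.

## V. CONCLUSION

Under the conditions of Theorem 1, we obtained the asymptotically exact minimax risk for estimating a counting rate from a set that is only known to be close to the arrivals in Hausdorff distance. Counting long empty windows attains it. The exact constant in the remaining range of Theorem 2, and intensities of smoothness $s>1$, are not treated here.

## APPENDIX

### A. Additional Technical Lemmas

We work in the setting of Proposition 1. Inequalities are asserted far enough along the sequence. For $A\subset D$, write $A^\delta=\{x\in D:\operatorname{dist}(x,A)\le\delta\}$.

*Constants.* Choose $\gamma\in(0,1/4)$ so small that, with $\Gamma=(1+2\gamma)/(1-2\gamma)$,

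$$(1-\gamma)(1+\theta)\Big(\frac{1-\gamma}{\Gamma}\Big)^{1/d}\ge1+\frac\theta2 . \tag{6}$$

Let $K=\lceil1/\gamma\rceil$ and $M=20/\theta$, and choose $b_0\ge1$ with $(2M/b_0)^d\le\gamma v_d$. These constants depend only on $d$ and $\theta$. Put

$$\delta=(1-\gamma)\rho,\qquad \kappa=(1+\theta/2)\varepsilon,\qquad \eta_0=\min\Big\{1,\frac{\gamma\rho}{(K+2)\sqrt d}\Big\}.$$

*Boxes and pixels.* Divide $D$ into equal cubic *boxes* of side $b\in[b_0,2b_0]$. Divide each box into equal cubic *pixels* of side $\eta\in[\eta_0/2,\eta_0]$. Then

$$\eta\le\delta,\qquad \delta+(K+2)\eta\sqrt d\le\rho . \tag{7}$$

Since $\varepsilon\le c\rho^d$ and $\varepsilon\to0$, a small enough choice of $c$ gives

$$\kappa(b/\eta)^d\le2(4b_0)^d\max\Big\{\varepsilon,\ c\big((K+2)\sqrt d/\gamma\big)^d\Big\}\le\gamma . \tag{8}$$

*Frames.* Fix a multiple $\ell$ of $\eta$ in $[MR,MR+1]$. A *frame* is any cube of side $\ell$ aligned with the pixel grid. When $D$ is an interval, we include the frames that overlap it only partly. Each pixel then lies in exactly $(\ell/\eta)^d$ frames. We have $\delta=o(\ell)$, and $\ell$ is negligible compared with the side of $D$.

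When $D$ is an interval, a frame is *outer* if its $\delta$-neighborhood in $\mathbb R$ is not contained in $D$. All other frames, including all frames of a torus, are *inner*. There are at most $V/\eta^d$ inner frames and at most $3\ell/\eta$ outer frames.

*Anchors.* Let $Y\subset D$ be a finite set, whose points we call *anchors*. A pixel is *anchored* if it contains an anchor, and a box is *empty* if it contains none. A frame is *regular* if the empty boxes overlapping it have total volume at most $\Gamma H$ for an inner frame, or at most $\Gamma H/2$ for an outer frame. Let $N_{\rm irr}$ be the number of frames that are not regular.

**Lemma 1.** *If $Y$ is a Poisson process of intensity at least $1-2\gamma$, then*

$$\eta^d\,\mathbb EN_{\rm irr}\le Ve^{-(1+\gamma)H}+3\ell e^{-H/2}.$$

*Proof:* A frame overlaps at most $(\ell/b+2)^d\le(2MR/b_0)^d\le\gamma H$ boxes, so these boxes have at most $e^{\gamma H}$ subfamilies. A given subfamily of volume above $\Gamma H$ is empty with probability at most $e^{-(1+2\gamma)H}$. An inner frame is therefore irregular with probability at most $e^{-(1+\gamma)H}$. For an outer frame the same argument gives $e^{\gamma H-(1+2\gamma)H/2}=e^{-H/2}$. Sum over the frames. ∎

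**Lemma 2.** *Every union $A$ of unanchored pixels satisfies*

$$|A|-(1-\varepsilon)|A^\delta|\le\kappa\,\eta^dN_{\rm irr}.$$

*Proof:* For a frame $Q$, let $A_Q$ be the union of the pixels of $A$ that lie in $Q$. We first show that

$$|A_Q^\delta|\ge(1+\kappa)|A_Q|\quad\text{if $Q$ is regular.} \tag{9}$$

Suppose instead that $|A_Q^\delta\setminus A_Q|<\kappa|A_Q|$. A nonempty box that overlaps $A_Q$ contains a pixel of $A_Q$ and an anchored pixel. It thus contains two pixels sharing a face, exactly one of which is in $A_Q$. The other lies in $A_Q^\delta$, because $\eta\le\delta$. So there are at most $\kappa|A_Q|/\eta^d$ such boxes, and by (8) their total volume is at most $\gamma|A_Q|$. The rest of $A_Q$ lies in empty boxes. Hence $(1-\gamma)|A_Q|$ is at most $\Gamma H$ if $Q$ is inner, and at most $\Gamma H/2$ if $Q$ is outer.

If $Q$ is inner, its neighborhood can be viewed as a subset of $\mathbb R^d$. The Brunn–Minkowski inequality [13] gives $|A_Q^\delta|^{1/d}\ge|A_Q|^{1/d}+\delta v_d^{1/d}$. By (2) and (6),

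$$\frac{|A_Q^\delta\setminus A_Q|}{|A_Q|}\ge d\delta\Big(\frac{v_d}{|A_Q|}\Big)^{1/d}\ge\frac{d\delta}{R}\Big(\frac{1-\gamma}{\Gamma}\Big)^{1/d}\ge\kappa .$$

If $Q$ is outer, then $d=1$ and $R=H/2$. The set $A_Q^\delta\setminus A_Q$ contains an interval of length $\delta$ on the side away from the nearby endpoint of $D$. The same ratio is then at least $\delta(1-\gamma)/(\Gamma R)\ge\kappa$. Both cases contradict the supposition, which proves (9).

Next, a given point is within distance $\delta$ of at most

$$\Big(\frac{\ell+2\delta}{\eta}+1\Big)^d\le\Big(\frac\ell\eta\Big)^d\Big(1+\frac{3\delta}{\ell}\Big)^d$$

frames. Since $3d\delta/\ell\le3(1+\theta)\varepsilon/M\le9\theta\varepsilon/40$ and $\varepsilon\to0$, we have

$$(1+3\delta/\ell)^d\le1+\theta\varepsilon/4\le(1-\varepsilon)(1+\kappa).$$

Use (9) for the regular frames and $|A_Q^\delta|\ge|A_Q|$ for the others. This gives

$$(1-\varepsilon)(1+\kappa)\Big(\frac\ell\eta\Big)^d|A^\delta|\ \ge\ \sum_Q|A_Q^\delta|\ \ge\ (1+\kappa)\Big(\frac\ell\eta\Big)^d|A|-\kappa\ell^dN_{\rm irr}.$$

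Dividing by $(1+\kappa)(\ell/\eta)^d$ proves the lemma. ∎

Call two distinct pixels *neighbors* if the distance between them is at most $\delta$. Let $e_i\in[0,\varepsilon]$ be the average of $1-g$ over pixel $i$. This is the fraction of its mass that the pixel should lose.

**Lemma 3.** *There are numbers $a_i\in[0,e_i]$, $z_i\ge0$ and $F_{ij}\ge0$, with $z_i=0$ unless $i$ is anchored and $F_{ij}=0$ unless $i$ and $j$ are neighbors, such that*

$$a_i+\sum_jF_{ji}=z_i+\sum_jF_{ij}\le1\quad\text{for all } i,\qquad \sum_i(e_i-a_i)\le\kappa N_{\rm irr}. \tag{10}$$

*Proof:* Form a network whose vertices are the pixels, each of capacity one, together with a source and a sink. The source has an arc of capacity $e_i$ to pixel $i$. Arcs of infinite capacity join neighbors in both directions and lead from the anchored pixels to the sink. Let $a_i$, $F_{ij}$ and $z_i$ be the values of a maximum flow on these three kinds of arcs. The first part of (10) holds by construction.

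By the max-flow min-cut theorem with vertex capacities [14], $\sum_ia_i$ is the total capacity of some set of pixels and source arcs whose removal separates the source from the sink. Let $\mathcal C$ be the set of pixels in this cut. Let $\mathcal U$ be the set of pixels outside $\mathcal C$ from which every path to the sink meets $\mathcal C$. The cut must contain the source arc of each pixel outside $\mathcal U\cup\mathcal C$. Hence

$$\sum_i(e_i-a_i)\le\varepsilon(\#\mathcal U+\#\mathcal C)-\#\mathcal C=\#\mathcal U-(1-\varepsilon)(\#\mathcal U+\#\mathcal C).$$

No pixel of $\mathcal U$ is anchored, and all neighbors of such a pixel belong to $\mathcal U\cup\mathcal C$. The union $A$ of the pixels of $\mathcal U$ therefore has $|A|=\eta^d\#\mathcal U$ and $|A^\delta|\le\eta^d(\#\mathcal U+\#\mathcal C)$. Lemma 2 completes the proof. ∎

### B. Proof of Proposition 1

Write $X$ as the union of $K$ independent Poisson *layers* $X_1,\dots,X_K$, each of intensity $1/K$. We replace them one at a time by layers $X'_l$ of intensity $g/K$, in such a way that the $K$ current layers are always independent.

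*Updating a layer.* At step $l$, take as anchors the points of the other current layers:

$$Y=X'_1\cup\dots\cup X'_{l-1}\cup X_{l+1}\cup\dots\cup X_K .$$

This Poisson process is independent of $X_l$, and its intensity is at least $(1-1/K)(1-\varepsilon)\ge1-2\gamma$. Choose a flow as in Lemma 3. It can be taken to depend only on the set of anchored pixels, so the choice is measurable.

Treat the points of $X_l$ independently. A point in pixel $i$ is erased with probability $z_i$, is assigned to pixel $j$ with probability $F_{ij}$, and is otherwise assigned to pixel $i$. Each surviving point is placed in its assigned pixel with density proportional to $g$. Call the result $\tilde X_l$.

*Its law.* Condition on the other current layers. By the marking and mapping theorems [15] and (10), $\tilde X_l$ is a Poisson process whose intensity on pixel $i$ is

$$\frac gK\cdot\frac{1-a_i}{1-e_i}.$$

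The Kullback–Leibler divergence between Poisson processes of intensities $f_1$ and $f_2$ is $\int(f_1\log(f_1/f_2)-f_1+f_2)$, which is at most $\int(f_1-f_2)^2/f_2$. The divergence of $\tilde X_l$ from the Poisson law of intensity $g/K$ is thus at most

$$\frac{\eta^d}{K}\sum_i\frac{(e_i-a_i)^2}{1-e_i}\le2\varepsilon\kappa\,\eta^dN_{\rm irr}.$$

Still conditionally, use a maximal coupling to obtain from $\tilde X_l$ a process $X'_l$ that is exactly Poisson of intensity $g/K$. Its conditional law does not depend on the other current layers, so it is independent of them. By Pinsker's inequality [16], Jensen's inequality, Lemma 1 and $\varepsilon^2V\le e^H$,

$$\mathbb P(X'_l\ne\tilde X_l)\le\big(\varepsilon\kappa\,\eta^d\,\mathbb EN_{\rm irr}\big)^{1/2}\le\big(2e^{-\gamma H}+6\ell e^{-H/2}\big)^{1/2}\to0 .$$

After $K$ steps, $X'=\bigcup_lX'_l$ is Poisson of intensity $g$. As $K$ is fixed, $X'_l=\tilde X_l$ for every $l$ with probability tending to one. We now work on this event.

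*The distance.* Each point of $X'$ comes from a point of $X$ that was moved once, by at most $\delta+2\eta\sqrt d$.

Conversely, take a point of $X_l$. If it was erased, it shared a pixel with an anchor. That anchor is either a point of $X'$ or a point of $X$ in a later layer. Repeating this argument, we reach a point of $X'$ or a surviving point of $X$ in at most $K$ steps, each of length at most $\eta\sqrt d$. Every point of $X$ is therefore within $\delta+(K+2)\eta\sqrt d$ of $X'$. By (7), $d_H(X,X')\le\rho$. ∎

### C. Proof of Proposition 2

Fix $t$. For $j\in\{k-m,k+m\}$, let $Z_j$ be the fraction of indices $i\in I(t)$ with $\operatorname{dist}(i,P_0)>j$. When (1) holds,

$$Z_{k+m}\le Z(t)\le Z_{k-m}. \tag{11}$$

The event $\operatorname{dist}(i,P_0)>j$ says that $X$ avoids the interval centered at $i\Delta t$ of length $w_j=(2j+1)\Delta t$. Here $w_j=w\pm2r\le2w$. That interval lies in $[0,T]$ and within distance $2h$ of $t$. With $\omega=C_0\Lambda(2h/T)^s$, it follows that

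$$|\log\mathbb EZ_j+w_j\lambda(t)|\le2w\omega,\qquad \mathbb EZ_j\ge e^{-\Lambda(w+2r)} . \tag{12}$$

Two of the indicators in $Z_j$ are independent when their indices differ by more than $2j$. Hence

$$\operatorname{Var}Z_j\le\frac{4j+1}{q}\,\mathbb EZ_j\le\frac{4w}{h}\,\mathbb EZ_j .$$

The variable $U(t)=\max_j|Z_j/\mathbb EZ_j-1|$ therefore satisfies $\mathbb EU(t)^2\le8(w/h)e^{\Lambda(w+2r)}$.

If $U(t)\le1/2$, then $|\log(Z_j/\mathbb EZ_j)|\le2U(t)$ for both values of $j$. Truncation at $\Lambda$ cannot increase the error, and $1/w\le\Lambda$. So, when (1) holds, (11) and (12) give

$$|\hat\lambda_{\rm gap}(t)-\lambda(t)|\le\frac{2r}{w}\lambda(t)+2\omega+2\Lambda U(t).$$

This also holds if $U(t)>1/2$, since the error never exceeds $\Lambda$. Take the $L^2$ norm in $t$, then the expectation, and use Jensen's inequality and $2\sqrt8<6$. The event on which (1) fails contributes at most $\beta$. ∎

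### D. Proof of Theorem 1

Choose the time unit so that $\Lambda=1$. Then $T=n$ and $\Delta t\le r=\mu=o(L)$.

*1) Upper bound.* Let $k$ be the largest integer with $w+2r\le L-\sqrt L$, so that $w\sim L$. Let $q=\lfloor h_0/\Delta t\rfloor$, where

$$h_0=n(\mu/L^2)^{1/s}=e^L\mu^{-2}L^{-2/s}.$$

Then $h\sim h_0$, $r=o(w)$, $w=o(h)$ and $h=o(T)$, so Proposition 2 applies with $\beta=0$. The three terms of (4) are

$$(2+o(1))\mu/L,\qquad O(\mu/L^2),\qquad O\big(\mu L^{1/2+1/s}e^{-\sqrt L/2}\big).$$

Thus $\mathcal R^*\le(2+o(1))\mu/L$.

*2) A family of intensities.* For the lower bound we use Assouad's method [16]. Fix $\theta\in(0,1/2)$. Divide $[0,T]$ into $B=\max\{1,\lfloor\mu^{-1/s}\rfloor\}$ cells of length $V=n/B$, and put

$$\varepsilon=\frac{4\mu}{(1+\theta)L},\qquad H=L .$$

Since $n\min\{1,\mu^{1/s}\}\le V\le2n\mu^{1/s}$, and $\mu\le L$ eventually, we have

$$e^LL^{-2-1/s}\le\varepsilon^2V\le32\,e^L/L^2 .$$

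Hence $\varepsilon^2V\to\infty$, and Proposition 1 applies on each cell with $\rho=2\mu$. Below we use only the inequality $\rho\le2r$. This justifies the replacement of $\mu$ by a smaller number in the proof of Corollary 1.

On $[0,V]$, let

$$g(x)=1-\varepsilon\min\Big\{1,\frac{x}{\theta V},\frac{V-x}{\theta V}\Big\},\qquad\text{so that}\qquad \int_0^V(1-g)=(1-\theta)\varepsilon V .$$

For $\xi\in\{0,1\}^B$, let $\lambda_\xi$ be equal to $1$ on cell $p$ if $\xi_p=0$, and to the translate of $g$ if $\xi_p=1$. This function has oscillation at most $\varepsilon$ and Lipschitz constant at most $\varepsilon/(\theta V)$. Therefore

$$|\lambda_\xi(t)-\lambda_\xi(t')|\le\varepsilon(B/\theta)^s\,(|t-t'|/T)^s .$$

As $\varepsilon B^s\le4\max\{\mu,1\}/L\to0$, all the $\lambda_\xi$ eventually belong to $\Sigma$.

*3) The selection rule.* Fix a cell $p$. Let $(X^0,X^1)$ be the coupling of Proposition 1 for its two possible intensities, and let $P^0,P^1$ be the rounded sets. Let $G$ be the event $d_H(X^0,X^1)\le\rho$. Rounding is monotone and commutes with integer shifts, so $d_H(P^0,P^1)\le2m$ on $G$. On this event put

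$$J^0=J^1=\big\{\lfloor(i+i')/2\rfloor:\ i\in P^0,\ i'\in P^1,\ |i-i'|\le2m\big\}.$$

Off $G$, put $J^0=P^0$ and $J^1=P^1$. In all cases $d_H(J^\sigma,P^\sigma)\le m$ for $\sigma=0,1$. Let $S^\sigma$ be the conditional law of $J^\sigma$ given $X^\sigma$, modified on a null set so that this bound holds for every input.

The rule $S$ treats the cells independently. In cell $p$ it guesses $\sigma=1$ if the number of arrivals is below $V-(1-\theta)\varepsilon V/2$, and $\sigma=0$ otherwise. It applies $S^\sigma$ to those arrivals to obtain a set $J_p$. It then returns $J=\bigcup_pJ_p$. This rule satisfies (1) and does not depend on $\xi$.

By Chebyshev's inequality, the guess differs from $\xi_p$ with probability at most $16/(\varepsilon^2V)$. The laws of $J_p$ under $\xi_p=0$ and $\xi_p=1$ are thus within total variation distance

$$\tau=\mathbb P(G^c)+32/(\varepsilon^2V)\to0 .$$

*4) The risk.* The sets $J_p$ are independent, and the law of $J_p$ depends only on $\xi_p$. If $\xi$ and $\xi'$ differ only at $p$, the two laws of $J$ are therefore within total variation distance $\tau$. By the triangle inequality, every estimator satisfies

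$$\mathbb E_\xi\int_{\text{cell }p}|\hat\lambda-\lambda_\xi|+\mathbb E_{\xi'}\int_{\text{cell }p}|\hat\lambda-\lambda_{\xi'}|\ge(1-\tau)(1-\theta)\varepsilon V .$$

Average over $\xi$, sum over $p$, and use $\|\cdot\|_2/\sqrt T\ge\|\cdot\|_1/T$. This gives

$$\mathcal R_*\ge(1-\tau)(1-\theta)\frac\varepsilon2=(1-o(1))\,\frac{1-\theta}{1+\theta}\cdot\frac{2\mu}{L}.$$

Since $\theta$ can be arbitrarily small, (5) follows. ∎

### E. Proof of Theorem 2

In this proof $L=\log n$.

*1) Counting a separated subset.* Let $J'$ be a maximal subset of $J$ with pairwise distances above $2\mu$. Distinct points of $J'$ are within $\mu$ of distinct points of $X$, so $\#J'\le\#X$.

Every point of $X$ is within $3\mu$ of $J'$. Hence $\#J'$ is at least the number of points of $X$ that have no other point of $X$ within $6\mu$. The Mecke formula [15] gives $\mathbb E(\#X-\#J')\le nv_d(6\mu)^d$. The estimator $\#J'/n$ thus has risk at most $v_d(6\mu)^d+n^{-1/2}=O(\mu^d)$.

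*2) Measuring empty space.* Define $u$ by $v_d(u+\mu)^d=L-\sqrt L$, so that $u\sim(L/v_d)^{1/d}$ and $\mu=o(u)$. Let $Z$ be the fraction of the torus at distance more than $u$ from $J$, and put

$$\hat\lambda=\min\{1,\,-\log Z/(v_du^d)\}.$$

As in (11), $Z$ lies between the corresponding fractions for $X$ at radii $u\pm\mu$. Their means are $\exp(-\lambda v_d(u\pm\mu)^d)\ge e^{\sqrt L}/n$. Disjoint balls are empty independently, so each variance is at most $2^dL/n$ times the mean. The argument of Appendix C now gives

$$\mathbb E|\hat\lambda-\lambda|\le(1+\mu/u)^d-1+O\big(\sqrt L\,e^{-\sqrt L/2}\big).$$

If $\mu\ge1/L$, this equals $(1+o(1))\,d\mu(v_d/L)^{1/d}$. If $\mu<1/L$, then $\mu^d\le\mu L^{-1/d}$ and part 1 suffices. This proves both upper bounds.

*3) Lower bound.* Fix $\theta\in(0,1/2)$, let $c=c(d,\theta)$, and put

$$\varepsilon=\min\Big\{\frac{2d\mu}{1+\theta}\Big(\frac{v_d}{L}\Big)^{1/d},\ c(2\mu)^d\Big\}.$$

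The hypotheses give $\varepsilon\to0$ and $\varepsilon^2n\to\infty$. Choose $H$ so that $\rho=2\mu$ in (2). Then $H=\max\{L,C\mu^{-d(d-1)}\}$ for a constant $C=C(d,\theta)$, and so $L\le H=o(n)$. Proposition 1 therefore couples the intensities $1$ and $1-\varepsilon$ within distance $2\mu$, with probability tending to one.

Repeat parts 3 and 4 of Appendix D with the torus as the only cell. The common set consists of the midpoints of the pairs $(x,x')\in X^0\times X^1$ at distance at most $2\mu$. The guess compares $\#X$ with $(1-\varepsilon/2)n$. We obtain $\mathcal R_*\ge(1-o(1))\varepsilon/2$.

Taking $\theta=1/4$ gives the stated order. If $\mu^{d-1}L^{1/d}\to\infty$, then for each fixed $\theta$ the first term in the definition of $\varepsilon$ is eventually the smaller one. Letting $\theta\to0$ gives the constant. ∎

## REFERENCES

[1] T. Trigano, Y. Sepulcre and Y. Ritov, "Sparse reconstruction algorithm for nonhomogeneous counting rate estimation," *IEEE Trans. Signal Process.*, vol. 65, 2017, doi:10.1109/TSP.2016.2620104.

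[2] Y. Sepulcre, T. Trigano and Y. Ritov, "Sparse regression algorithm for activity estimation in γ spectrometry," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[3] E. Moulines, F. Roueff, A. Souloumiac and T. Trigano, "Nonparametric inference of photon energy distribution from indirect measurement," *Bernoulli*, vol. 13, pp. 365–388, 2007.

[4] S. He, G. L. Yang, K.-T. Fang and J. F. Widmann, "Estimation of Poisson intensity in the presence of dead time," *J. Amer. Statist. Assoc.*, vol. 100, 2005.

[5] M. Kroll, "Nonparametric intensity estimation from noisy observations of a Poisson process under unknown error distribution," arXiv:1703.05619.

[6] A. Bonnet, C. Lacour, F. Picard and V. Rivoirard, "Uniform deconvolution for Poisson point processes," *J. Mach. Learn. Res.*, vol. 23, 2022.

[7] J.-F. Coeurjolly, "Median-based estimation of the intensity of a spatial point process," arXiv:1410.1448.

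[8] Y. Baraud and G. Romon, "Statistical inference via T-posterior randomised estimators," arXiv:2605.03674.

[9] E. A. Lazar and R. Pemantle, "Coarsening in one dimension: invariant and asymptotic states," *Israel J. Math.*, 2017, arXiv:1505.07893.

[10] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[11] A.-S. Sznitman, *Brownian Motion, Obstacles and Random Media*. Springer, 1998.

[12] S. N. Chiu, D. Stoyan, W. S. Kendall and J. Mecke, *Stochastic Geometry and Its Applications*, 3rd ed. Wiley, 2013.

[13] R. J. Gardner, "The Brunn–Minkowski inequality," *Bull. Amer. Math. Soc.*, vol. 39, 2002.

[14] L. R. Ford and D. R. Fulkerson, *Flows in Networks*. Princeton Univ. Press, 1962.

[15] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

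[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
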